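# The Exact Extent of Imputation Bias in Anomaly Detection

Claude

*Autonomous unpublished manuscript*

## Abstract

An imputer that has seen only normal data tends to repair the anomalies it is asked to complete. Xiao and Fan [2024] called this effect imputation bias and observed that detection sometimes improves when more entries are missing. We ask which curves of detection performance against the missing rate can occur when the imputer is perfect on normal data and the detector is optimal. We answer this completely for relative entropy and for single-sample error exponents. Let $D(p)$ and $J(p)$ be the evidence for an anomaly before and after imputation at missing rate $p$. For all data distributions and all $p<p'$,

$$D(p)-J(p)\le \frac{\ln(1/p)}{\ln(p'/p)}\,\big(D(p)-D(p')\big).$$

On any finite set of missing rates, these inequalities and $0\le J\le D$ are the only constraints. In the instances proving this, all imputers that preserve the normal distribution lose the same amount, even if they know the anomalies. Furthermore, the optimal AUROC after imputation can follow any prescribed pattern on Gaussian data while end-to-end detection stays nearly perfect. For independent features, in contrast, imputation costs no more than raising the missing rate from $p$ to $p\ln(e/p)$, and this threshold is sharp.

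## 1 Introduction

Most anomaly detectors accept only complete samples. The usual way to apply them to incomplete data is "impute-then-detect": an imputer fills the missing entries, and the detector scores the result without knowing which entries were filled. In the unsupervised setting the imputer is fitted to normal data, so it pulls anomalies towards normality.

Xiao and Fan [2024] studied this imputation bias and proposed ImAD, which counters it by also training the imputer on pseudo-abnormal samples. Their experiments contain a curious effect. Several two-stage baselines score better at missing rate $0.5$ than at $0.2$, and on one dataset some improve between $0.1$ and $0.8$ (their Table 2 and Figure 9). They suggest that imputation is easier at low missing rates and therefore repairs anomalies more thoroughly.

Such reversals could also come from poor training or a poorly matched detector. To isolate the bias, we let the imputer sample from the true conditional distribution of normal data, and we allow the best possible detector. We then ask: *as the missing rate varies, what can imputation bias do, and what can it not do?* The main results are as follows.

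- We bound the bias, for arbitrary dependent features, by the chord slopes of the end-to-end performance curve (Theorem 3.2).
- We prove that there is no further constraint, so the attainable performance values form an explicit polyhedral cone. No imputer that preserves the normal distribution has a better worst case (Theorem 3.3).
- We show that every pattern of optimal AUROC values occurs for Gaussian data with a mean shift (Theorem 3.5).
- We find the sharp cost of imputation for independent features and latent class models (Theorem 3.7).

## 2 Related Work

**Missing data imputation** Nicolae et al. [2008] use relative entropy to measure the information that missing data remove from a hypothesis test, and discuss imputing under the null. They compare incomplete with complete data, whereas we compare imputed with incomplete data. Le Morvan et al. [2021] show that almost all smooth deterministic imputations of continuous features permit Bayes-optimal prediction, because the imputed sample reveals its mask. Distribution-preserving imputers, the goal of generative methods such as GAIN [Yoon et al., 2018], need not reveal it. Feng et al. [2023] quantify a loss caused by discarding a mask that is informative about the label. Our masks are independent of both the data and the label.

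**Anomaly detection on incomplete data** Dietterich and Zemicheal [2018] compare strategies for missing values empirically. After ImAD, Park et al. [2026] align imputation with the detector. Tricard et al. [2026] protect well-measured image components from a normal prior and prove that these components are unbiased. To our knowledge, no earlier work characterizes the loss of the optimal detector across missing rates.

**Information inequalities** Our upper bound uses a strong data processing inequality and its standard tensorization [Ahlswede and Gács, 1976, Raginsky, 2016]. That inequality (Lemma A.2) is a Bernoulli counterpart of the Poisson inequalities of Wu [2000] and Yu [2009], and we claim no novelty for it. We apply it to the posterior law of the mask, which is why no assumption on the data is needed. The converse uses the secret sharing scheme of Shamir [1979].

For independent features, ideal imputation is the noise operator. Samorodnitsky [2016] and Polyanskiy and Wu [2017] bound the divergence after noise from above by a divergence after erasures. Theorem 3.7 goes in the opposite direction. For uniform bits and relative entropy, that direction corresponds to the channel comparison of Nair [2010]; we treat testing error, general alphabets, and mixtures.

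Ideal imputation is also a heat-bath block update. Peres and Winkler [2013] and Holroyd [2011] study whether extra updates can delay mixing. Theorem 3.5 gives a strong form of this phenomenon for one random block, in the spirit of the designed risk curves of Chen et al. [2021].

## 3 Main Results

### 3.1 Problem Formulation and Our Motivation

An *instance* consists of a normal distribution $P$ and an abnormal distribution $Q$ on a product of $m$ standard Borel spaces, with $\mathrm{KL}(Q\|P)<\infty$. Each entry is missing independently with probability $p\in(0,1)$, independently of the data (MCAR). Let $S\subseteq[m]$ be the observed set and $\mu_p$ its law. We write $\breve P_p,\breve Q_p$ for the laws of the incomplete sample $(S,\mathbf x_S)$, and $P_S,Q_S$ for the marginals on $S$. The likelihood ratio of an incomplete sample is $L_S(\mathbf x)=\frac{dQ_S}{dP_S}(\mathbf x_S)$.

An *imputer* $\mathcal I$ is a randomized map from $(S,\mathbf x_S)$ to a complete sample $\hat{\mathbf x}$ with $\hat{\mathbf x}_S=\mathbf x_S$. It is *faithful at rate $p$* if $\mathcal I(\breve P_p)=P$. The *ideal imputer* draws the missing entries from $P(\cdot\mid\mathbf x_S)$ and is faithful at every rate. When it is applied to an anomaly,

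$$(S,\hat{\mathbf x})\ \text{ has density }\ L_S(\hat{\mathbf x})\ \text{ with respect to }\ \mu_p\otimes P. \tag{1}$$

Hence the law $\hat Q_p$ of the imputed anomaly has $P$-density $\hat L_p=\mathbb E_{S\sim\mu_p}L_S$. We define

$$D(p)=\mathrm{KL}(\breve Q_p\|\breve P_p),\qquad J(p)=\mathrm{KL}(\hat Q_p\|P),\qquad B(p)=D(p)-J(p). \tag{2}$$

Thus $D$ is the evidence available to an end-to-end detector, $J$ is the evidence left after imputation, and $B$ measures the imputation bias. By (1) and the chain rule, $B(p)$ is the mutual information between the mask and the imputed anomaly. In particular, $0\le J\le D$. We also use $\mathrm{err}(Q,P)=1-\mathrm{TV}(Q,P)$, the least possible sum of the false alarm and miss probabilities.

**Example 3.1 (a rare category).** A normal sample is the zero vector with probability $\pi$, and otherwise a uniformly random one-hot vector in $\{0,1\}^m$. The anomaly is the zero vector. On seeing only zeros, the ideal imputer either fills in zeros or puts a one in a random missing position. As $m\to\infty$, it fills in zeros with probability $w=\pi/(\pi+(1-\pi)p)$, and

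$$D(p)\to-\ln\big(\pi+(1-\pi)p\big),\qquad B(p)\to(1-w)\ln(1/p). \tag{3}$$

For small $\pi$, about $\ln(1/p)$ nats of evidence survive the masking, and imputation destroys nearly all of them. This suggests measuring the missing rate on the scale $t=\ln(1/p)$.

### 3.2 Characterization of Imputation Bias

The following bound (proved in Appendix B) holds in every dimension.

**Theorem 3.2.** *For every instance and all $0<p<p'<1$,*

$$B(p)\le\frac{\ln(1/p)}{\ln(p'/p)}\,\big(D(p)-D(p')\big). \tag{4}$$

If $D$ is plotted against $t$, then (4) says that the segment from $(0,J(p))$ to $(\ln(1/p),D(p))$ never passes below the curve.

Now fix rates $1>p_1>\dots>p_r>0$ and put $t_j=\ln(1/p_j)$. Let $\mathcal C$ be the cone of vectors $(D_j,J_j)_{j\le r}$ such that

$$0\le J_j\le D_j\quad\text{for all }j,\qquad D_i\le\Big(1-\frac{t_i}{t_j}\Big)J_j+\frac{t_i}{t_j}D_j\quad\text{for all }i<j. \tag{5}$$

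The second condition is (4) rearranged.

Relative entropy can be dominated by rare events, so we also use a single-sample measure. Consider a sequence of instances and faithful imputers, indexed by $N$. We say that it has *exponents* $(D_j,J_j)_{j\le r}$ if, for an anomaly at rate $p_j$, the log-likelihood ratios before and after imputation, divided by $N$, converge in probability to $D_j$ and $J_j$. By the Neyman–Pearson lemma, the optimal false alarm rates at any fixed recall in $(0,1)$ are then $e^{-ND_j+o(N)}$ and $e^{-NJ_j+o(N)}$.

Our main theorem (proved in Appendix C) says that (5) is the complete list of constraints.

**Theorem 3.3.**

*(a) The closure of the set of vectors $(D(p_j),J(p_j))_{j\le r}$ over all instances is $\mathcal C$. Moreover, for every point of $\mathcal C$ and every $\varepsilon>0$, there is an instance on finite alphabets such that*

$$|D(p_j)-D_j|\le\varepsilon,\qquad\big|\mathrm{KL}\big(\mathcal I(\breve Q_{p_j})\,\|\,P\big)-J_j\big|\le\varepsilon$$

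*for every $j$ and every imputer $\mathcal I$ that is faithful at rate $p_j$.*

*(b) The set of exponents attainable with the ideal imputer is exactly $\mathcal C$. Every point of $\mathcal C$ is attained by a sequence of instances on which all faithful imputers have those same exponents.*

In particular, given end-to-end values $0\le D_1\le\dots\le D_r$, the worst case after imputation is

$$J_j=\max\Big\{0,\ \max_{i<j}\frac{t_jD_i-t_iD_j}{t_j-t_i}\Big\}, \tag{6}$$

and it can be approached at all rates simultaneously.

The imputers in Theorem 3.3 may depend on $Q$ and on the rate. So even pseudo-abnormal samples drawn from the true $Q$ cannot improve on (6), unless they cause the imputer to distort the distribution of normal data.

Letting $p'$ decrease to $p$ in (4) gives a bound on the total bias over all rates.

**Corollary 3.4.** *Every instance satisfies $B(p)\le p\ln(1/p)\,|D'(p)|$ and*

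$$\int_0^1\frac{B(p)}{p\ln(1/p)}\,dp\le\mathrm{KL}(Q\|P). \tag{7}$$

*For every positive value of $\mathrm{KL}(Q\|P)$, the bound (7) is best possible.*

### 3.3 AUROC Curves for Gaussian Data

Nothing in (5) makes $J$ monotone. The next theorem (proved in Appendix D) shows that arbitrary reversals occur for AUROC as well, and already for Gaussian data.

**Theorem 3.5.** *Let $1>p_1>\dots>p_r>0$, let $a_1,\dots,a_r\ge0$, and let $\varepsilon>0$. There are a positive definite matrix $\Sigma$ and vectors $\boldsymbol\beta,\mathbf u$ with $\mathbf u^\top\Sigma^{-1}\mathbf u=1$ such that $P=\mathcal N(\mathbf 0,\Sigma)$ and $Q=\mathcal N(\boldsymbol\beta,\Sigma)$ satisfy, for every $j$:*

*(a) $\mathrm{TV}\big(\hat Q_{p_j},\mathcal N(a_j\mathbf u,\Sigma)\big)\le\varepsilon$;*

*(b) $\mathrm{err}(\breve Q_{p_j},\breve P_{p_j})\le\varepsilon$.*

The optimal AUROC after imputation is therefore within $\varepsilon$ of $\Phi(a_j/\sqrt2)$, where $\Phi$ is the standard normal distribution function. The same holds for the single linear score $\mathbf u^\top\Sigma^{-1}\hat{\mathbf x}$. These target values are arbitrary in $[1/2,1)$.

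For example, every detector can be near chance at missing rates $0.1,0.3,0.5,0.7$, while one linear detector is nearly perfect at $0.2,0.4,0.6,0.8$. End-to-end detection is nearly perfect at all eight rates.

### 3.4 Theoretical Guarantees for Independent Features

Reversals require dependent features. If $P$ is a product measure and $p'>p$, then masking and imputing again turns $\hat Q_p$ into $\hat Q_{p'}$ and fixes $P$, so optimal performance is monotone. We can also determine the cost of imputation in this case, and in a more general one.

**Assumption 3.6.** $P=\sum_{z=1}^K\pi_zP^z$, where $\pi_z>0$ and the $P^z$ are mutually absolutely continuous product measures. The abnormal distribution $Q$ may have any dependence structure.

The following is proved in Appendix E.

**Theorem 3.7.** *Let $p,p'\in(0,1)$ and $p^*=p\ln(e/p)$.*

*(a) If $p'>p^*$, there is $c=c(p,p')>0$ such that every instance satisfying Assumption 3.6 has*

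$$\mathrm{err}(\hat Q_p,P)\le 2K\cdot\mathrm{err}(\breve Q_{p'},\breve P_{p'})^{c}. \tag{8}$$

*(b) If $p'<p^*$, there are an integer $k$ and instances with $P$ uniform on $[k]^m$ such that, as $m\to\infty$, $\mathrm{err}(\breve Q_{p'},\breve P_{p'})\to0$ and $\mathrm{err}(\hat Q_p,P)\to1$.*

For bounded $K$, an anomaly that is reliably detectable end-to-end at a rate above $p^*$ thus remains reliably detectable after imputation at rate $p$. No smaller threshold has this property.

## 4 Numerical Consequences

The numbers in this section are evaluations of the formulas above. No experiments were run.

### 4.1 Missing Rates 0.2 and 0.5

At the two main rates of Xiao and Fan [2024], Theorem 3.2 gives

$$B(0.2)\le1.757\,\big(D(0.2)-D(0.5)\big),\qquad J(0.5)-J(0.2)\le0.757\,\big(D(0.2)-D(0.5)\big).$$

So any gain that the two-stage method draws from the extra missing entries is accompanied by a larger loss for the end-to-end detector. By (6), imputation at rate $0.2$ can erase all the evidence, in the limit, exactly when $D(0.2)\ge(\log_25)\,D(0.5)$. Table 1 gives intermediate cases.

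Table 1: Worst-case fraction of the evidence that survives imputation at rate 0.2.

| $D(0.5)/D(0.2)$ | $\le0.43$ | 0.5 | 0.625 | 0.8 | 0.9 | 1 |
|---|---|---|---|---|---|---|
| $J(0.2)/D(0.2)$ | 0 | 0.12 | 0.34 | 0.65 | 0.82 | 1 |

### 4.2 Equivalent Missing Rates

Table 2 shows that discarding the mask can be expensive even for independent features.

Table 2: The threshold of Theorem 3.7.

| $p$ | 0.05 | 0.1 | 0.2 | 0.3 | 0.5 | 0.8 |
|---|---|---|---|---|---|---|
| $p\ln(e/p)$ | 0.200 | 0.330 | 0.522 | 0.661 | 0.847 | 0.979 |

## 5 Conclusion

This paper determined which joint behaviors of end-to-end detection and impute-then-detect are possible across missing rates. The chord inequalities (5) are necessary and sufficient, and they allow arbitrary reversals after imputation.

The results concern MCAR masks, known distributions, and optimal detectors. The statement about all imputers in Theorem 3.3 requires exact faithfulness, so it does not cover mean filling or the deterministic network in ImAD. The extremal instances need many features, and either large alphabets or ill-conditioned covariances. We do not claim that they explain the reversals on any particular benchmark.

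## A Analysis for Thinning the Mask

The first lemma is used here and in Appendix E.

**Lemma A.1.** *Let $F$ be continuous on $[0,1]$ or $[0,\infty)$ and twice differentiable in the interior, where $F''$ has the sign of a strictly increasing function $\psi$. If $F(0)=F(a)=F'(a)=0$ for an interior point $a$, then $F\ge0$.*

*Proof.* If $\psi\le0$ on $(0,a)$, then $F$ is strictly concave on $[0,a]$, so $F(0)<F(a)-aF'(a)=0$, a contradiction. Hence $x_0=\inf\{x:\psi(x)>0\}<a$. To the right of $x_0$, $F$ is convex and lies above its tangent at $a$, which is zero. On $[0,x_0]$ it is concave and nonnegative at both endpoints. □

Fix $0<p<p'<1$ and put

$$\kappa=\frac{1-p'}{1-p},\qquad\eta=\frac{\ln p'}{\ln p}\in(0,1).$$

*Thinning* turns a set $S$ into $S'$ by keeping each element independently with probability $\kappa$. It maps $\mu_p$ to $\mu_{p'}$.

**Lemma A.2.** *If $S$ has any law $\nu$ and $S'$ has law $\nu'$, then $\mathrm{KL}(\nu'\|\mu_{p'})\le\eta\,\mathrm{KL}(\nu\|\mu_p)$.*

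*Proof.* Let $d$ denote binary relative entropy and $a=1-p$. The function $F(x)=\eta\,d(x\|a)-d(\kappa x\|\kappa a)$ satisfies $F(0)=F(a)=F'(a)=0$ and

$$F''(x)=\frac{\eta-\kappa+\kappa(1-\eta)x}{x(1-x)(1-\kappa x)}.$$

So $F\ge0$ by Lemma A.1.

Let $M_i,M_i'$ be the indicators of $i\in S$ and $i\in S'$, and put $x_i=\mathbb P[M_i=1\mid M_{<i}]$. Then $\mathbb P[M'_i=1\mid M'_{<i}]=\kappa\,\mathbb E[x_i\mid M'_{<i}]$. The chain rule, convexity, and $F\ge0$ give

$$\mathrm{KL}(\nu'\|\mu_{p'})\le\sum_i\mathbb E\,d(\kappa x_i\|\kappa a)\le\eta\sum_i\mathbb E\,d(x_i\|a)=\eta\,\mathrm{KL}(\nu\|\mu_p).\qquad\square$$

## B Proof for Theorem 3.2 and Corollary 3.4

**Lemma B.1.** *Let a set $S$ and a complete sample $\mathbf y$ have any joint law $\Gamma$ with $\mathrm{KL}(\Gamma\|\mu_p\otimes P)<\infty$. Let $\Gamma_{\mathbf y}$ be the law of $\mathbf y$, and $\breve\Gamma$ the law of $(S',\mathbf y_{S'})$ after thinning. Then*

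$$\mathrm{KL}(\breve\Gamma\|\breve P_{p'})\le(1-\eta)\,\mathrm{KL}(\Gamma_{\mathbf y}\|P)+\eta\,\mathrm{KL}(\Gamma\|\mu_p\otimes P). \tag{9}$$

*Proof.* Let $\nu_{\mathbf y}$ and $\nu'_{\mathbf y}$ be the conditional laws of $S$ and $S'$ given $\mathbf y$. By data processing, the chain rule, and Lemma A.2,

$$\begin{aligned}\mathrm{KL}(\breve\Gamma\|\breve P_{p'})&\le\mathrm{KL}(\Gamma_{\mathbf y}\|P)+\mathbb E\,\mathrm{KL}(\nu'_{\mathbf y}\|\mu_{p'})\\&\le\mathrm{KL}(\Gamma_{\mathbf y}\|P)+\eta\,\mathbb E\,\mathrm{KL}(\nu_{\mathbf y}\|\mu_p).\end{aligned}$$

The last expectation equals $\mathrm{KL}(\Gamma\|\mu_p\otimes P)-\mathrm{KL}(\Gamma_{\mathbf y}\|P)$. □

*Proof of Theorem 3.2.* Let $\Gamma$ be the law in (1). The two divergences on the right of (9) are $J(p)$ and $D(p)$. Since $S'\subseteq S$, we have $\hat{\mathbf x}_{S'}=\mathbf x_{S'}$, so $\breve\Gamma=\breve Q_{p'}$. Thus $D(p')\le D(p)-(1-\eta)B(p)$, which is (4). □

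*Proof of Corollary 3.4.* The function $D(p)=\sum_S\mu_p(S)\,\mathrm{KL}(Q_S\|P_S)$ is a polynomial with $D(0)=\mathrm{KL}(Q\|P)$ and $D(1)=0$. Letting $p'\downarrow p$ in (4) gives $0\le B(p)\le-p\ln(1/p)D'(p)$, and integration gives (7).

In Example 3.1, $\mathrm{KL}(Q\|P)=\ln(1/\pi)$. By (3), the integrand in (7) tends to $(1-\pi)/(\pi+(1-\pi)p)$, whose integral is also $\ln(1/\pi)$. Fatou's lemma gives sharpness. □

## C Proof for Theorem 3.3

### C.1 Necessity

In part (a), necessity follows from Theorem 3.2 because $\mathcal C$ is closed.

For part (b), fix $\delta>0$ and let $\Gamma$ be the law (1) at rate $p_j$. Write $\hat L=\hat L_{p_j}$. Each of the events $\{\hat L<e^{-N\delta}\}$ and $\{L_S<e^{-N\delta}\hat L\}$ has $\Gamma$-probability at most $e^{-N\delta}$. Hence $0\le J_j\le D_j$.

Let $i<j$. We may assume $0<\delta<D_i$. Let $\Gamma^*$ be $\Gamma$ conditioned on the event

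$$\{L_S\le e^{N(D_j+\delta)},\ \hat L\le e^{N(J_j+\delta)}\},$$

whose probability tends to one. Bounding the densities gives

$$\mathrm{KL}(\Gamma^*\|\mu_{p_j}\otimes P)\le N(D_j+\delta)+o(1),\qquad\mathrm{KL}(\Gamma^*_{\mathbf y}\|P)\le N(J_j+\delta)+o(1).$$

After thinning to rate $p_i$, the law $\breve\Gamma^*$ is within $o(1)$ of $\breve Q_{p_i}$ in total variation. So the event $\{L_{S'}>e^{N(D_i-\delta)}\}$ has probability $1-o(1)$ under $\breve\Gamma^*$. Its probability under $\breve P_{p_i}$ is at most $e^{-N(D_i-\delta)}$. Data processing yields

$$\mathrm{KL}(\breve\Gamma^*\|\breve P_{p_i})\ge(1-o(1))N(D_i-\delta)-\ln2.$$

Apply Lemma B.1 with $\eta=t_i/t_j$, divide by $N$, and let $N\to\infty$ and then $\delta\to0$. This gives (5).

### C.2 The Construction

Normal data will be a mixture of classes, each of which could explain the anomaly. We arrange that at rate $p_j$ the classes $k<j$ are ruled out and class $j$ is the likeliest remaining explanation. The rarity of that class survives imputation and supplies $J_j$. The coincidence that all its distinguishing entries were missing does not survive, and supplies $D_j-J_j$.

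**Parameters.** Fix a point of $\mathcal C$ and a large $N$. For $k\le r$, put

$$b_k=(D_k-J_k)/t_k,\qquad K_k=\lfloor Nb_k\rfloor+1.$$

Put $J_{r+1}=\max_jD_j$ and $b_{r+1}=K_{r+1}=K_0=0$. Let $\pi_k=\exp(-NJ_k-k\sqrt N)$ for $1\le k\le r+1$, and let $\pi_0=1-\sum_{k\ge1}\pi_k>0$. For $j\le r$, define

$$W_j=\sum_{k=j}^{r+1}\pi_kp_j^{K_k},\qquad w_{jk}=\frac{\pi_kp_j^{K_k}}{W_j}\quad(k\ge j).$$

The $k$-th term of $W_j$ is $\exp\big(-N(J_k+b_kt_j)-k\sqrt N+O(1)\big)$. By (5) and the choice of $J_{r+1}$, we have $J_k+b_kt_j\ge D_j$ for $k\ge j$, with equality at $k=j$. Therefore

$$\ln(1/W_j)=ND_j+O(\sqrt N),\qquad w_{jj}=1-O(e^{-\sqrt N}). \tag{10}$$

**Gates.** Choose

$$0<\theta_1<\dots<\theta_{r+1}<1\quad\text{with}\quad\theta_j<1-p_j<\theta_{j+1}. \tag{11}$$

Let $n$ be large, and fix $n$ distinct nonzero points of a finite field. For $l\le r$, *gate $l$ with secret $\sigma\in\{0,1\}$* is the vector of values at these points of a uniformly random polynomial with constant term $\sigma$ and degree at most $n_l=\lfloor\theta_{l+1}n\rfloor$. By interpolation, any $n_l$ entries are independent and uniform whatever the secret, and any $n_l+1$ entries determine the secret [Shamir, 1979].

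**Classes.** A sample has $r$ gate blocks and one label block, each of length $n$. For $1\le k\le r+1$, the law $P^k$ is generated as follows.

- Draw independent gates $\mathbf g=(\mathbf g^1,\dots,\mathbf g^r)$, where gate $l$ has secret $1$ if $l=k$ and $0$ otherwise.
- Independently, draw a uniform subset $T\subseteq[n]$ of size $K_k$.
- In the label block, write the single symbol $(k,T,\mathbf g)$, called a label, at each position in $T$. Write $0$ elsewhere.

Let $P^0$ be a point mass on a constant vector of a new symbol. Set

$$P=\sum_{k=0}^{r+1}\pi_kP^k,\qquad Q=P^{r+1}.$$

The classes have disjoint supports, $Q\le P/\pi_{r+1}$, and one label determines the whole sample.

### C.3 Evidence Before and After Imputation

In this subsection $N$ and $j$ are fixed and $n\to\infty$. Call $S$ *typical* if the observed fraction of every block is within $n^{-1/3}$ of $1-p_j$. This has probability $1-o(1)$.

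**Before imputation.** By (11), for large $n$ a typical mask reveals the secrets of the gates $l<j$ and hides the others. Let $S$ be typical and $Q_S(\mathbf y)>0$. Then $P^k_S(\mathbf y)=0$ for $k<j$. If $s$ positions of the label block are observed, then for $k\ge j$,

$$\frac{P^k_S(\mathbf y)}{Q_S(\mathbf y)}=\binom{n-s}{K_k}\Big/\binom n{K_k}=(1+o(1))\,p_j^{K_k}.$$

Hence, uniformly over such $S$ and $\mathbf y$,

$$Q_S(\mathbf y)=\frac{1+o(1)}{W_j}\,P_S(\mathbf y). \tag{12}$$

For every mask, $0\le\mathrm{KL}(Q_S\|P_S)\le\ln(1/\pi_{r+1})$. Thus $D(p_j)\to\ln(1/W_j)$.

**After imputation.** Let $\mathcal I$ be any imputer that is faithful at rate $p_j$, and first apply it to $\mathbf x\sim P$. Let $E$ be the event that no label is observed. The output lies in the support of $P$, so $\hat{\mathbf x}=\mathbf x$ outside $E$. Since $\hat{\mathbf x}$ and $\mathbf x$ have the same law, every $\mathbf z$ of class $k$ satisfies

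$$\mathbb P_P[\hat{\mathbf x}=\mathbf z,\,E]=\mathbb P_P[\mathbf x=\mathbf z,\,E]=P(\mathbf z)\,p_j^{K_k}. \tag{13}$$

Now apply $\mathcal I$ to an anomaly. An anomaly never shows a label, so (12) and (13) give

$$\mathbb P_Q[\hat{\mathbf x}=\mathbf z,\ S\text{ typical}]\le\frac{1+o(1)}{W_j}\,P(\mathbf z)\,p_j^{K_k}.$$

The left side is zero when $k<j$, because $\mathbf z$ then disagrees with the observed entries. So a part of $\mathcal I(\breve Q_{p_j})$ of mass $1-o(1)$ is dominated by $(1+o(1))R_j$, where $R_j=\sum_{k\ge j}w_{jk}P^k$ is a probability measure. It follows that

$$\mathrm{TV}\big(\mathcal I(\breve Q_{p_j}),R_j\big)\to0\quad\text{uniformly over faithful }\mathcal I. \tag{14}$$

Let $f$ and $g$ be the $P$-densities of these two laws. Faithfulness gives $f\le1/\pi_{r+1}$, and $g\le1/W_j$. Both bounds are independent of $n$. Since $u\ln u$ is uniformly continuous on bounded intervals, (14) implies, uniformly in $\mathcal I$,

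$$\mathrm{KL}\big(\mathcal I(\breve Q_{p_j})\|P\big)\to\sum_{k\ge j}w_{jk}\ln\frac{w_{jk}}{\pi_k}=NJ_j+O(\sqrt N), \tag{15}$$

where the last equality uses (10).

### C.4 Completion of the Proof

Choose $n=n(N)$ so large that all the $o(1)$ errors in C.3 are at most $1/N$, for every $j$.

By (10) and (12), the exponent before imputation is $D_j$. By (14) and Markov's inequality, $R_j[\,|f/g-1|>1/2\,]\le4/N$. Using (14) again and (10), with probability tending to one the imputed anomaly lies in class $j$ and satisfies

$$\ln f=\ln(w_{jj}/\pi_j)+O(1)=NJ_j+O(\sqrt N).$$

This proves (b).

For (a), we rescale. Let $\diamond$ be a constant vector of another new symbol, and set

$$P'=(1-\tfrac1N)\delta_\diamond+\tfrac1NP,\qquad Q'=(1-\tfrac1N)\delta_\diamond+\tfrac1NQ.$$

This divides every $\mathrm{KL}(Q_S\|P_S)$ by $N$.

Let $\mathcal I'$ be faithful for $P'$. On a nonempty observation, its output stays in the component that produced the observation. On the empty observation, faithfulness therefore forces it to return $\diamond$ with probability exactly $1-1/N$. Conditioning on an output other than $\diamond$ defines an imputer $\mathcal I$ for the original instance, with

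$$\mathcal I'(\breve P'_{p_j})=(1-\tfrac1N)\delta_\diamond+\tfrac1N\mathcal I(\breve P_{p_j}),$$

and likewise for $Q'$. Thus $\mathcal I$ is faithful, and the divergence after imputation is also divided by $N$. By (10) and (15), the new values are $D_j+O(N^{-1/2})$ and $J_j+O(N^{-1/2})$. □

## D Proof for Theorem 3.5

It suffices to prove (a). To obtain (b), apply (a) with accuracy $\varepsilon/2$, an extra rate $p_0\in(p_1,1)$, and a large $a_0$. Data processing then gives

$$\mathrm{err}(\breve Q_{p_j},\breve P_{p_j})\le\mathrm{err}(\breve Q_{p_0},\breve P_{p_0})\le\mathrm{err}(\hat Q_{p_0},P)\le\varepsilon.$$

**The model.** The parameters $\lambda,n,V,\sigma$ will be chosen in this order. Take $\theta_k$ as in (11) and now put $n_k=\lceil\theta_kn\rceil$. Let $H$ be the Euclidean space of vectors $\mathbf v=(\xi,(\mathbf w_k,\gamma_k)_{k\le r})$, where:

- $\xi\in\mathbb R$;
- $\mathbf w_k\in\mathbb R^n$ has zero sum;
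- $\gamma_k$ is a real polynomial of degree less than $n_k$, identified with its coefficient vector.

Let $\mathbf e$ be the unit vector along $\xi$. Define $A:H\to\mathbb R^{2rn}$ by giving, for each $k$, a signal block and a gate block:

$$\mathbf w_k+\lambda^k\big(\xi+V\gamma_k(0)\big)\frac{\mathbf 1}{\sqrt n},\qquad\big(\gamma_k(1),\dots,\gamma_k(n)\big).$$

The map $A$ is injective, since the gates determine the $\gamma_k$ and $\mathbf w_k\perp\mathbf 1$. Let $\boldsymbol\beta$ equal $\lambda^ka_k\mathbf 1/\sqrt n$ on signal block $k$ and zero on the gates. Put $\tilde A=[A,\ \sigma I]$ and $\Sigma=\tilde A\tilde A^\top$.

A subscript $S$ selects rows. With $\tilde{\mathbf v}_S=\tilde A_S^\top(\tilde A_S\tilde A_S^\top)^{-1}\boldsymbol\beta_S$, we have

$$L_S(\tilde A\mathbf z)=\exp\big(\langle\tilde{\mathbf v}_S,\mathbf z\rangle-\|\tilde{\mathbf v}_S\|^2/2\big).$$

Hence, by (1),

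$$\hat Q_p\ \text{ is the image under }\tilde A\text{ of the mixture }\ \mathbb E_{S\sim\mu_p}\,\mathcal N(\tilde{\mathbf v}_S,I). \tag{16}$$

If $A_S\mathbf v=\boldsymbol\beta_S$ is solvable, let $\mathbf v_S$ be its minimum-norm solution. The singular value decomposition shows that $\tilde{\mathbf v}_S\to(\mathbf v_S,\mathbf 0)$ as $\sigma\to0$.

**The minimum-norm solution.** Let $S$ be typical at rate $p_j$, as in C.3, and let $T_k$ be its part in signal block $k$. For large $n$, at least $n_k$ entries of gate $k$ are observed exactly when $k\le j$. The equations from the blocks $k\le j$ therefore read

$$\gamma_k=0,\qquad(\mathbf w_k)_i=\lambda^k(a_k-\xi)/\sqrt n\quad(i\in T_k).$$

They define an affine space $\mathcal F$ that does not depend on $V$. The shortest zero-sum vector equal to $1/\sqrt n$ on $T$ is

$$\boldsymbol\phi_T=\frac{\sqrt n}{n-|T|}\Big(\mathbf 1_T-\frac{|T|}n\mathbf 1\Big),\qquad\|\boldsymbol\phi_T\|^2=\frac{|T|}{n-|T|}.$$

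So the minimum-norm point $\mathbf v^*_S$ of $\mathcal F$ has

$$\xi_S=\frac{\sum_{k\le j}\lambda^{2k}\|\boldsymbol\phi_{T_k}\|^2a_k}{1+\sum_{k\le j}\lambda^{2k}\|\boldsymbol\phi_{T_k}\|^2},\qquad\mathbf w_k=\lambda^k(a_k-\xi_S)\boldsymbol\phi_{T_k}\quad(k\le j), \tag{17}$$

and all other components zero.

To satisfy the equations with $k>j$ as well, change only these $\gamma_k$, to

$$\gamma_k(x)=V^{-1}(a_k-\xi_S)\prod_i(1-x/i).$$

The product runs over the fewer than $n_k$ observed positions of gate $k$. This gives a solution of $A_S\mathbf v=\boldsymbol\beta_S$ within $O(1/V)$ of $\mathbf v^*_S$. Since $\mathbf v_S\in\mathcal F$,

$$\|\mathbf v_S-\mathbf v_S^*\|^2=\|\mathbf v_S\|^2-\|\mathbf v^*_S\|^2\to0\quad\text{as }V\to\infty. \tag{18}$$

**Averaging over masks.** Fix $\lambda$ and let $n\to\infty$. Uniformly over typical masks, $\|\boldsymbol\phi_{T_k}\|^2\to(1-p_j)/p_j$. By (17), $\xi_S$ converges to a constant $\xi_j^*$, and $\xi_j^*\to a_j$ as $\lambda\to\infty$.

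The vectors $\mathbf d_S=\mathbf v^*_S-\xi^*_j\mathbf e$ are bounded uniformly in $n$. Let $S,S'$ be independent masks conditioned to be typical. By the law of large numbers,

$$\langle\boldsymbol\phi_{T_k},\boldsymbol\phi_{T'_k}\rangle=\frac{n^2}{(n-|T_k|)(n-|T'_k|)}\Big(\frac{|T_k\cap T'_k|}n-\frac{|T_k||T'_k|}{n^2}\Big)\to0$$

in probability. Hence $\langle\mathbf d_S,\mathbf d_{S'}\rangle\to0$ in probability. The second moment identity for Gaussian mixtures [Ingster and Suslina, 2003] and bounded convergence give

$$\chi^2\big(\mathbb E_S\,\mathcal N(\mathbf v_S^*,I)\,\big\|\,\mathcal N(\xi_j^*\mathbf e,I)\big)=\mathbb E\,e^{\langle\mathbf d_S,\mathbf d_{S'}\rangle}-1\to0. \tag{19}$$

**Choice of parameters.** We use $\mathrm{TV}(\mathcal N(\mathbf v,I),\mathcal N(\mathbf v',I))\le\|\mathbf v-\mathbf v'\|$. Each of the following choices is made for all $j$ at once.

1. Choose $\lambda$ so that $|\xi_j^*-a_j|\le\varepsilon/5$.
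2. Choose $n$ so that the probability of an atypical mask, and the total variation between the laws in (19), are each at most $\varepsilon/5$.
3. There are now finitely many masks. By (18), choose $V$ and then $\sigma$ so that $\|\tilde{\mathbf v}_S-(\mathbf v_S^*,\mathbf 0)\|\le\varepsilon/5$ for all typical masks.

By (16), $\hat Q_{p_j}$ is within $4\varepsilon/5$ of $\mathcal N(a_jA\mathbf e,\Sigma)$. Since $A$ is injective, $c_\sigma^2:=(A\mathbf e)^\top\Sigma^{-1}A\mathbf e\to1$ as $\sigma\to0$. Taking $\mathbf u=A\mathbf e/c_\sigma$, and decreasing $\sigma$ if necessary, proves (a). □

## E Proof for Theorem 3.7

### E.1 Part (a)

For $s\in[1/2,1)$, define

$$H_s(Q,P)=\mathbb E_P\Big[\Big(\frac{dQ}{dP}\Big)^s\Big],\qquad\bar p=\frac{p^s-sp}{1-s}\in(p,1).$$

As $s\to1$, $\bar p\to p^*$. Fix $s$ with $\bar p\le p'$.

**Lemma E.1.** *If $P$ is a product measure and $Q\ll P$, then $H_s(\hat Q_p,P)\le H_s(\breve Q_{\bar p},\breve P_{\bar p})$.*

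*Proof.* For $y\ge0$, let

$$F(y)=(1-\bar p)y^s+\bar p+s(\bar p-p)(y-1)-\big(p+(1-p)y\big)^s.$$

Then $F(1)=F'(1)=0$, and $F(0)=0$ by the definition of $\bar p$. The sign of $F''$ is that of the strictly increasing function

$$(1-p)^2\Big(\frac y{p+(1-p)y}\Big)^{2-s}-(1-\bar p).$$

Lemma A.1 gives $F\ge0$. Substitute $y=f/\mathbb Ef$ and take expectations. For every integrable $f\ge0$, the case $\mathbb Ef=0$ being trivial, we obtain

$$\mathbb E\big[\big((1-p)f+p\,\mathbb Ef\big)^s\big]\le(1-\bar p)\,\mathbb E[f^s]+\bar p\,(\mathbb Ef)^s. \tag{20}$$

Let $E_i$ integrate out coordinate $i$ under $P$, and let $T_i=(1-p)\,\mathrm{id}+pE_i$. These operators commute. With $L=dQ/dP$, we have $\hat L_p=T_1\cdots T_mL$ and $L_S=\prod_{i\notin S}E_iL$.

Apply (20) in coordinate $i$ with the other coordinates fixed. It shows that replacing $T_i$ by $E_i$ with probability $\bar p$, and by the identity otherwise, does not decrease the expected $s$-th power. Doing this for $i=1,\dots,m$ gives $\mathbb E_P\hat L_p^s\le\mathbb E_{S\sim\mu_{\bar p}}\mathbb E_PL_S^s$. □

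Now let $P$ satisfy Assumption 3.6, and let $\hat L^z_p$ be the function $\hat L_p$ for the pair $(P^z,Q)$. Since $P_S\ge\pi_zP^z_S$, we have $\hat L_p\le\hat L^z_p/\pi_z$. Lemma E.1 gives

$$H_s(\hat Q_p,P)=\sum_z\pi_z\mathbb E_{P^z}\hat L_p^s\le\sum_z\pi_z^{1-s}H_s(\breve Q_{\bar p},\breve P^z_{\bar p})\le K^sH_s(\breve Q_{\bar p},\breve P_{\bar p}). \tag{21}$$

The last step applies $\sum_zu_z^{1-s}\le K^s(\sum_zu_z)^{1-s}$ to the densities of the measures $\pi_z\breve P^z_{\bar p}$.

It remains to compare $H_s$ with the testing error. We have $\mathrm{err}\le H_s$ because $\min(1,y)\le y^s$. Conversely, suppose that an optimal test has false alarm probability $\alpha$ and miss probability $\beta$. Hölder's inequality on its two decision regions gives $H_s\le\alpha^{1-s}+\beta^s\le2\,\mathrm{err}^{1-s}$. The end-to-end error is nondecreasing in the missing rate, so (21) proves (8) with $c=1-s$.

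### E.2 Part (b)

We use the soft covering lemma.

**Lemma E.2** ([Wyner, 1975, Han and Verdú, 1993], in the form of [Cuff, 2013])**.** *Consider a memoryless channel on finite alphabets, and an input law with output law $\Psi$ and mutual information $C$. Let $R>C$, and draw $\lceil e^{Rm}\rceil$ codewords of length $m$ with independent letters from the input law. Then the expected total variation between $\Psi^{\otimes m}$ and the output law of a uniformly chosen codeword tends to zero as $m\to\infty$.*

Let $P$ be uniform on $[k]^m$. Given a codebook in $[k]^m$, generate an anomaly by choosing a uniform codeword $\mathbf c$ and then drawing each $x_i$ independently and uniformly from $[k]\setminus\{c_i\}$.

After ideal imputation at rate $p$, the map from $\mathbf c$ to $\hat{\mathbf x}$ is a memoryless channel. It outputs $c_i$ with probability $p/k$ and otherwise a uniform different symbol. With uniform input, its output is uniform and its mutual information is

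$$C_k=\frac pk\ln p+\Big(1-\frac pk\Big)\ln\frac{k-p}{k-1}.$$

As $k\to\infty$, we have $kC_k\to1-p^*$ and $k(1-p')\ln\frac k{k-1}\to1-p'$. Since $p'<p^*$, we can fix $k$ and $R$ with

$$C_k<R<(1-p')\ln\frac k{k-1}.$$

By Lemma E.2, there are codebooks of size $\lceil e^{Rm}\rceil$ for which $\mathrm{TV}(\hat Q_p,P)\to0$.

At rate $p'$, raise an alarm if some codeword differs from the sample at every observed position. This test never misses an anomaly. Given $S$, its false alarm probability is at most $\lceil e^{Rm}\rceil(1-1/k)^{|S|}$. Since $|S|/m\to1-p'$ in probability, the choice of $R$ makes the overall false alarm probability tend to zero. □
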